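# A short convergence proof for the Lagrangian-penalization algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankel and Peypouquet proposed an inexact predictor-corrector method for the inclusion $0\in\mathcal Mx+A^*N_{\mathcal C}(Ax)$, where $\mathcal M$ is maximal monotone and $\mathcal C$ is the zero set of an $l$-Lipschitz map with nonnegative convex components. We derive its weak convergence in Hilbert spaces from one inequality, used twice. The argument covers both of their convergence theorems and needs no restriction on dimension. We assume that a primal-dual solution exists, that the penalty multipliers are nonnegative, that the tolerances are summable, and that the step sizes stay in a compact subinterval of $(0,\min\{1/(\sqrt2\|A\|),1/\sqrt{2+l^2}\})$. The original statements have a maximum in place of this minimum, and we show that they are false in that form. A change of norm then extends the admissible interval to $(0,1/\sqrt{1+\|A\|^2})$.

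## Introduction

Consider real Hilbert spaces $X$ and $Y$, a bounded linear map $A:X\to Y$ and a nonempty closed convex set $\mathcal C\subset Y$. The algorithm of Frankel and Peypouquet [6] addresses the problems

$$(\mathcal{VI})\quad 0\in\mathcal Mx+A^*N_{\mathcal C}(Ax)\qquad\text{and}\qquad(\mathcal P)\quad\min\{f(x):Ax\in\mathcal C\},$$

where $\mathcal M$ is maximal monotone and $f$ is proper, convex and lower-semicontinuous. The constraint is split into $Ax=y$ and $P(y)=0$, for a Lipschitz penalty $P$ with nonnegative convex components. Each iteration predicts the two multipliers, takes inexact proximal steps in $x$ and $y$, and corrects the multipliers.

The main result of [6] is the weak convergence of the iterates to a primal-dual solution, provided one exists, the tolerances are summable and the step sizes are suitably bounded. It is obtained by one argument for general $\mathcal M$ and finite-dimensional $Y$ [6, Theorem 1], and by another for $\mathcal M=\partial f$ and arbitrary $Y$ [6, Theorem 7]. We give one short proof of a statement that contains both.

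Two points in the original statements must be corrected. The step-size bound is written with a maximum, whereas its proof uses the minimum. Also, the multipliers of $P$ must be nonnegative, which [6] uses tacitly. Section 4 shows that the theorems fail without these corrections.

Two lines of earlier work are close to ours.

**1. Predictor-corrector multiplier methods.** The algorithm descends from that of Chen and Teboulle [4]. For linear constraints and a constant step size, Becker [2] identifies their method with a proximal point algorithm in another metric, and Ma [7] identifies it with a linearized augmented Lagrangian method. Both reductions rely on linearity, which $P$ lacks. Chen and Liu [5] treat convex programs with nonlinear constraints. Molinari and Peypouquet [8] prove weak convergence for a forward-backward variant of [6]. We have not compared their hypotheses with ours, and claim no priority for allowing $Y$ to be infinite-dimensional. □

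**2. Hybrid proximal-extragradient methods.** Solodov [11] placed the Chen-Teboulle method in the framework of Solodov and Svaiter [12]; see also [13]. We borrow from these works the idea of treating the prediction as an approximate proximal point, together with the identity that exploits it. To apply their convergence theory here, one would have to build a maximal monotone primal-dual operator, place the iterates in its enlargement, and prove that the resulting errors are summable. This last point is not immediate, because the tolerances are multiplied by multipliers not yet known to be bounded. □

Our proof is more direct than either this reduction or the original analysis. We regard the two constraints as one equation $G(z)=0$, and add the two proximal inclusions to get one inequality. Evaluated at a solution, it controls the iterates. In the limit, it says that every weak cluster point is a solution. No primal-dual operator, Lagrangian or saddle point appears, the multipliers are not expanded separately, and $\mathcal M$ is the only operator whose maximality is used.

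Section 1 fixes the notation, and Section 2 contains the whole proof. Section 3 deals with objective values and larger step sizes. Section 4 gives the counterexamples.

## 1. Preliminaries

Product spaces carry their usual Hilbert norms, and inequalities in $\mathbf R^M$ are componentwise. Let $\mathcal M:X\rightrightarrows X$ be maximal monotone. Let $P=(p_m)_{m=1}^M:Y\to\mathbf R^M$ be $l$-Lipschitz, with each $p_m$ convex and nonnegative, and let $\mathcal C=P^{-1}(0)$. We group the variables as

$$z=(x,y)\in X\times Y,\qquad \pi=(\mu,\nu)\in Y\times\mathbf R^M,\qquad w=(z,\pi),$$

and set

$$G(z)=(Ax-y,\,P(y)).$$

The map $G$ is Lipschitz with constant $\kappa=\max\{\sqrt2\|A\|,\sqrt{2+l^2}\}$, because

$$|G(z)-G(z')|^2\le2\|A\|^2|x-x'|^2+(2+l^2)|y-y'|^2 .$$

The set $\mathbf S_{\mathcal M}$ of *primal-dual solutions* consists of the points $w^*$ such that

$$\nu^*\ge0,\qquad G(z^*)=0,\qquad-A^*\mu^*\in\mathcal Mx^*,\qquad\mu^*\in\sum_{m=1}^M\nu_m^*\,\partial p_m(y^*).\tag{1}$$

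Take any $w^*$ satisfying the first two conditions, and put $h_{w^*}(y)=\langle\nu^*,P(y)\rangle-\langle\mu^*,y-y^*\rangle$. Then

$$\langle\pi^*,G(z)\rangle=\langle A^*\mu^*,x-x^*\rangle+h_{w^*}(y)\qquad\text{for all }z.\tag{2}$$

The subdifferential of a finite sum of continuous convex functions is the sum of their subdifferentials [1, Chapter 16]. Hence *the last condition in (1) is equivalent to $h_{w^*}\ge0$*. In particular, if $w^*\in\mathbf S_{\mathcal M}$, then $\mu^*\in N_{\mathcal C}(Ax^*)$ and $x^*$ solves $(\mathcal{VI})$.

For $\varepsilon\ge0$, we write $v\in\mathcal M_\varepsilon u$ when $\langle v-\xi,u-x\rangle\ge-\varepsilon$ for all $x$ and all $\xi\in\mathcal Mx$. Likewise, $v\in\partial_\varepsilon p(u)$ means that $p(y)\ge p(u)+\langle v,y-u\rangle-\varepsilon$ for all $y$. Given $w^0$, step sizes $\lambda_k>0$ and tolerances $\varepsilon_k\ge0$, the algorithm of [6] reads, for $k\ge1$,

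$$(\mathbf{A1})\qquad\tilde\pi^k=(\tilde\mu^k,\tilde\nu^k)=\pi^{k-1}+\lambda_kG(z^{k-1}),$$

$$(\mathbf{A2})\qquad-\frac{x^k-x^{k-1}}{\lambda_k}-A^*\tilde\mu^k\in\mathcal M_{\varepsilon_k}x^k,\qquad-\frac{y^k-y^{k-1}}{\lambda_k}+\tilde\mu^k\in\sum_{m=1}^M\tilde\nu_m^k\,\partial_{\varepsilon_k}p_m(y^k),$$

$$(\mathbf{A3})\qquad\pi^k=\pi^{k-1}+\lambda_kG(z^k).$$

We take $\nu^0\ge0$. Since $P\ge0$, every $\nu^k$ and $\tilde\nu^k$ is then nonnegative.

## 2. Convergence toward $\mathbf S_{\mathcal M}$

**Theorem 1.** *Let $X$ and $Y$ be real Hilbert spaces. Suppose that $\mathbf S_{\mathcal M}\ne\emptyset$, $\nu^0\ge0$, $\sum_k\varepsilon_k<\infty$ and $0<\underline\lambda\le\lambda_k\le\overline\lambda$, where*

$$\overline\lambda<\frac1\kappa=\min\Big\{\frac1{\sqrt2\|A\|},\frac1{\sqrt{2+l^2}}\Big\}.\tag{3}$$

*Then every sequence $(w^k)$ satisfying $(\mathbf{A1})$–$(\mathbf{A3})$ converges weakly to a point of $\mathbf S_{\mathcal M}$.*

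We keep these hypotheses throughout the section, and write $\delta_k=\varepsilon_k\big(1+\sum_m\tilde\nu_m^k\big)$.

**Lemma 2.** *For all $k\ge1$, $z=(x,y)$ and $\xi\in\mathcal Mx$,*

$$\tfrac1{\lambda_k}\langle z^k-z^{k-1},z^k-z\rangle+\langle\xi,x^k-x\rangle+\langle\tilde\pi^k,G(z^k)-G(z)\rangle\le\delta_k.\tag{4}$$

**Proof.** Since $\tilde\nu^k\ge0$, the definitions of $\mathcal M_\varepsilon$ and $\partial_\varepsilon$ turn $(\mathbf{A2})$ into

$$\tfrac1{\lambda_k}\langle x^k-x^{k-1},x^k-x\rangle+\langle\tilde\mu^k,A(x^k-x)\rangle+\langle\xi,x^k-x\rangle\le\varepsilon_k,$$

$$\tfrac1{\lambda_k}\langle y^k-y^{k-1},y^k-y\rangle-\langle\tilde\mu^k,y^k-y\rangle+\langle\tilde\nu^k,P(y^k)-P(y)\rangle\le\varepsilon_k\sum_m\tilde\nu^k_m.$$

Their sum is (4). ■

**Proposition 3.** *For each $w^*\in\mathbf S_{\mathcal M}$, the sequence $(|w^k-w^*|)$ converges. Moreover, $z^k-z^{k-1}$, $G(z^k)$ and $\delta_k$ tend to $0$ in norm.*

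**Proof.** Set $\tilde w^k=(z^k,\tilde\pi^k)$, and apply (4) with $z=z^*$ and $\xi=-A^*\mu^*$. By (2), $\langle\xi,x^k-x^*\rangle\ge-\langle\pi^*,G(z^k)\rangle$. Since $\lambda_kG(z^k)=\pi^k-\pi^{k-1}$, we get

$$\langle w^k-w^{k-1},\tilde w^k-w^*\rangle\le\lambda_k\delta_k.\tag{5}$$

Twice the left-hand side equals

$$|w^k-w^*|^2-|w^{k-1}-w^*|^2+|\tilde w^k-w^{k-1}|^2-|\tilde w^k-w^k|^2.$$

With $\sigma=\kappa\overline\lambda<1$, the last term is controlled by

$$|\tilde w^k-w^k|=\lambda_k|G(z^{k-1})-G(z^k)|\le\sigma|z^k-z^{k-1}|\le\sigma|\tilde w^k-w^{k-1}|.\tag{6}$$

Put $a_k=1+|w^k-w^*|^2$. From $(\mathbf{A1})$ and $P(y^*)=0$ we have $|\tilde\nu^k|\le|\nu^{k-1}|+\overline\lambda l\,|y^{k-1}-y^*|$. Hence $2\overline\lambda\delta_k\le C\varepsilon_ka_{k-1}$ for a constant $C$ independent of $k$. Altogether,

$$a_k+(1-\sigma^2)|\tilde w^k-w^{k-1}|^2\le(1+C\varepsilon_k)\,a_{k-1}.\tag{7}$$

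The products $Q_k=\prod_{j\le k}(1+C\varepsilon_j)$ have a finite limit, and (7) shows that the positive sequence $(a_k/Q_k)$ is nonincreasing. Therefore $(a_k)$ converges, and $\delta_k\to0$. Returning to (7), we find that

$$\tilde w^k-w^{k-1}=\big(z^k-z^{k-1},\,\lambda_kG(z^{k-1})\big)\to0.$$

Since $\lambda_k\ge\underline\lambda$, the proof is complete. ■

**Proof of Theorem 1.** By Proposition 3, $(w^k)$ is bounded and $\tilde\pi^k-\pi^k\to0$. Let $\bar w$ be the weak limit of a subsequence. Then $\bar\nu\ge0$. Also $G(\bar z)=0$, because $G(z^k)\to0$, $A$ is weakly continuous, and each $p_m$ is nonnegative and weakly lower-semicontinuous.

Pass to the limit in (4) along this subsequence. The first term and $\langle\tilde\pi^k,G(z^k)\rangle$ both tend to $0$, each being the inner product of a bounded sequence with a strongly null one. What remains is $\langle\xi,\bar x-x\rangle\le\langle\bar\pi,G(z)\rangle$. By (2), this says that

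$$\langle\xi+A^*\bar\mu,\,x-\bar x\rangle+h_{\bar w}(y)\ge0\qquad\text{for all }(x,y)\text{ and }\xi\in\mathcal Mx.$$

The choice $y=\bar y$ gives $-A^*\bar\mu\in\mathcal M\bar x$, by maximality. We may then choose $(x,\xi)=(\bar x,-A^*\bar\mu)$, which gives $h_{\bar w}\ge0$. Thus $\bar w\in\mathbf S_{\mathcal M}$.

We finish with Opial's argument [9]. If $\bar w$ and $\bar w'$ are limits of weakly convergent subsequences, then $|w^k-\bar w|^2-|w^k-\bar w'|^2$ converges by Proposition 3. Hence $\langle w^k,\bar w-\bar w'\rangle$ converges. Evaluating its limit along both subsequences gives $|\bar w-\bar w'|^2=0$. The bounded sequence $(w^k)$ therefore converges weakly to $\bar w$. ■

**Remark 4.** In [6], the error in the $y$-step is counted as $M\varepsilon_k$. The inclusion $(\mathbf{A2})$ actually yields $\varepsilon_k\sum_m\tilde\nu^k_m$, which accounts for the factor $1+C\varepsilon_k$ in (7). Dividing by $Q_k$ is the standard way to absorb such a factor [10].

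Adding the two inclusions *before* taking limits is what removes the restriction on $Y$. Products of weakly convergent sequences then occur only in $\langle\tilde\pi^k,G(z^k)\rangle$ and in the first term of (4), where one factor is strongly null. This cancellation is familiar in primal-dual splitting [3], and [6] uses it when $\mathcal M=\partial f$.

## 3. Further results

Nothing in this section is needed for Theorem 1. We first recover [6, Theorem 7], together with the convergence of the objective values. Let $(\mathbf{A2'})$ denote $(\mathbf{A2})$ with $\partial_{\varepsilon_k}f(x^k)$ in place of $\mathcal M_{\varepsilon_k}x^k$.

**Corollary 5.** *Let $f$ be proper, convex and lower-semicontinuous, and assume the hypotheses of Theorem 1 with $\mathcal M=\partial f$. Every sequence satisfying $(\mathbf{A1})$, $(\mathbf{A2'})$ and $(\mathbf{A3})$ converges weakly to some $w^\infty\in\mathbf S_{\partial f}$, and $f(x^k)\to f(x^\infty)$.*

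**Proof.** The operator $\partial f$ is maximal monotone [1, Chapter 20], and adding two subgradient inequalities shows that $\partial_\varepsilon f\subset(\partial f)_\varepsilon$. So Theorem 1 applies. Under $(\mathbf{A2'})$, the proof of Lemma 2 also gives (4) with $f(x^k)-f(x)$ in place of $\langle\xi,x^k-x\rangle$. Taking $z=z^\infty$ yields $\limsup f(x^k)\le f(x^\infty)$. Weak lower-semicontinuity gives $\liminf f(x^k)\ge f(x^\infty)$. ■

Since $(\nu^k)$ is nondecreasing, it can be given an arbitrarily small weight in the norm. This removes $l$ from the step-size bound.

**Proposition 6.** *Theorem 1 and Corollary 5 remain true if (3) is replaced by the weaker condition $\overline\lambda^2(1+\|A\|^2)<1$.*

**Proof.** The bound (3) was used only to prove Proposition 3, so it suffices to recover the conclusions of that proposition. Choose $\theta\in(0,1]$ such that

$$\sigma^2:=\overline\lambda^2(1+\|A\|^2+\theta l^2)<1,$$

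and consider the equivalent Hilbert norm $|w|_\theta^2=|z|^2+|\mu|^2+\theta|\nu|^2$. Given $w^*\in\mathbf S_{\mathcal M}$, let $\hat w=(z^*,\mu^*,\nu^*/\theta)$. Inequality (5) does not depend on (3). Since $\nu^k-\nu^{k-1}\ge0$ and $\tilde\nu^k\ge0$,

$$\theta\langle\nu^k-\nu^{k-1},\tilde\nu^k-\nu^*/\theta\rangle\le\langle\nu^k-\nu^{k-1},\tilde\nu^k-\nu^*\rangle .$$

Thus (5) also holds in the new inner product, with $\hat w$ in place of $w^*$. Estimate (6) holds in the new norm because $|Ax-y|^2\le(1+\|A\|^2)|z|^2$.

The rest of the proof of Proposition 3 now applies with $a_k=1+|w^k-\hat w|_\theta^2$. It shows that $|w^k-\hat w|_\theta$ converges and that $z^k-z^{k-1}$, $G(z^k)$ and $\delta_k$ tend to $0$. Finally, $(\nu^k)$ is bounded and nondecreasing, hence convergent. Therefore

$$|w^k-w^*|^2=|w^k-\hat w|_\theta^2-\theta|\nu^k-\nu^*/\theta|^2+|\nu^k-\nu^*|^2$$

converges as well. ■

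This is the bound obtained in [2] for linear constraints; see [7] for its history and an improvement in that setting. It also shows that the maximum written in [6] is admissible whenever $1\le\|A\|^2\le1+l^2$.

## 4. Why the corrections are needed

In the following examples, $X=Y=\mathbf R$, $M=1$ and $\varepsilon_k=0$. The operator $\mathcal M$ is always a subdifferential, so the examples concern both theorems of [6].

**Example 7 (the minimum in (3) cannot be a maximum).** Take $\mathcal M=0$, $A=2$, $P=0$, $l=1/2$ and $\lambda_k=3/5$. Then $0\in\mathbf S_{\mathcal M}$ and $\lambda_k<2/3=1/\sqrt{2+l^2}$. If $w^{k-1}=t(2,-1,2,0)$, then $\tilde\mu^k=5t$ and $w^k=-2w^{k-1}$. The iterates are unbounded when $w^0=(2,-1,2,0)$. □

**Example 8 (the sign of $\nu^0$).** Take $\mathcal M=N_{\{0\}}$, $A=1$, $P(y)=\max\{|y|-1,0\}$, $l=1$ and $\lambda_k=1/2$. Then $0\in\mathbf S_{\mathcal M}$ and (3) holds. With $s=(-1)^k$, the divergent sequence $w^k=(0,s,-s/4,-4)$ satisfies $(\mathbf{A1})$–$(\mathbf{A3})$. Indeed, $\tilde\pi^k=(3s/4,-4)$, the first inclusion in $(\mathbf{A2})$ is automatic, and the second reduces to $13s/16\in\partial P(s)$. □

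**Example 9 (the sign of $\nu^*$).** Take $\mathcal Mx=\{1\}$, $A=1$ and $P(y)=\max\{y,0\}$. The point $(0,0,-1,-1)$ satisfies the last three conditions in (1), although $(\mathcal{VI})$ has no solution. Every point satisfying these three conditions has $\nu^*<0$, so none is the limit of iterates with $\nu^0\ge0$. □
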